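# Stochastic Complexity, Redundancy and a Sum Rule for Tests of Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum description length (MDL) principle rejects the homogeneity of $k$ samples when encoding them separately is shorter than encoding the pooled sample. We ask how small a difference this rule can detect when the code may be chosen freely. The samples have equal size $n$ and are pooled in random order. Their densities lie in a convex class, bounded away from zero and infinity, whose minimax redundancy satisfies $\log n\ll R_n\ll n$. Suppose that a universal code detects every Jensen–Shannon divergence of at least $\delta_n$ with type II error $O(b_n)$, where $b_n$ is nonincreasing and $\sum b_n/n<\infty$. We prove that $\delta_n+\delta_{kn}+\delta_{k^2n}+\cdots\ge(1-o(1))R_n/n$.

For Lipschitz densities on an interval we prove a converse with the same constant. Among codes of polynomially sublinear redundancy, the detection boundary for this class is exactly $(1-k^{-2/3})An^{-2/3}$, where $A=\limsup R_n/n^{1/3}$, whereas the minimax testing rate is $n^{-4/5}$. The summability condition is also exact for this class. If $2/3<a<4/5$ and $b_n$ is nonincreasing and slowly varying, some universal code detects divergences of $n^{-a}$ with errors $O(b_n)$ if and only if $\sum b_n/n=\infty$.

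**2020 Mathematics Subject Classifications:** 62G10, 62B10, 94A29

**Key Words and Phrases:** Bayes factor, Histogram, Minimax redundancy, Minimum description length, Stochastic complexity, Test of homogeneity

## 1. Introduction

A sender with $k$ batches of measurements can encode each batch on its own, or merge the batches and encode them once. Merging saves the cost of describing the source $k$ times. It is wasteful if the sources differ, because one code-book must then serve them all. Rissanen's MDL principle [18] turns this choice into a test: reject homogeneity when the separate descriptions are shorter. No significance level or null distribution has to be supplied.

Qian, Gabor and Gupta [16] developed this test for equal width histogram codes, whose lengths had been studied in [6, 19, 23]. Qian [15] allowed variable widths and obtained, under conditions on the widths, asymptotic power 1 against each fixed alternative. For a Bayes mixture code the same comparison is a Bayes factor, such as that of Holmes et al. [8].

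Power against fixed alternatives does not tell us whether the shorter description gives an efficient decision. To decide that, we need the smallest divergence $\delta_n$ that can be detected uniformly from samples of size $n$. For Lipschitz densities the best tests reach the order $n^{-4/5}$ [1, 9]. If a particular histogram code does worse, one may hope that a better quantization or a better prior will close the gap.

In this paper we treat all codes at once. The threshold of an MDL test is, roughly, the amount by which the excess code length per observation falls when the sample size grows from $n$ to $kn$. In the worst case this excess is at least $R_n/n$, and for a universal code it must eventually fall to zero. The thresholds should therefore add up to at least $R_n/n$:

$$\delta_n+\delta_{kn}+\delta_{k^2n}+\cdots\ \ge\ (1-o(1))\,\frac{R_n}{n}.\tag{1}$$

The excess length of an arbitrary code depends on the unknown density and need not be concentrated, and (1) is in fact false without a condition on the power. We prove it when the type II errors are summable over geometrically growing sample sizes. For Lipschitz densities we show that both its constant and this condition are exact. It follows that no code with redundancy $O(n^{1-\tau})$, $\tau>0$, has uniform asymptotic power 1 at divergence $o(n^{-2/3})$. The order $n^{-2/3}$ is that of *estimating* a Lipschitz density.

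Other tests based on universal coding use statistics of a different form. Gutman [5] obtained optimal error exponents on finite alphabets. Ryabko and Astola [20] and Ryabko and Schmidhuber [21] obtained consistent tests of prescribed level. Ramdas [17] attains the optimal growth of evidence against every fixed alternative. He also notes that, on a finite alphabet, the logarithmic coding cost removes the power against root-$n$ alternatives, an effect related to Lindley's paradox [11]. We know of no earlier lower bound for the pooled-versus-separate comparison that holds for all codes and exceeds the minimax testing rate.

Section 2 gives the facts about description length that we need. Section 3 states the sum rule and its converses. All proofs are in Section 4.

## 2. Codes and Their Excess Description Length

Let $\lambda$ be a probability measure on a standard Borel space $\mathcal X$, and let $\mathcal F$ be a class of densities with respect to $\lambda$. For a simple random sample $X^n=(X_1,\dots,X_n)$ write $f^n(X^n)=\prod_t f(X_t)$. All logarithms are natural.

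A *code* is a sequence of measurable functions $L_n:\mathcal X^n\to\mathbb R$ satisfying Kraft's inequality

$$\int e^{-L_n}\,d\lambda^n\le1.\tag{2}$$

No relation between different sample sizes is assumed, so two-part, predictive, mixture and normalized maximum likelihood codes are all included. A code is *symmetric* if it ignores the order of the observations. Its excess over the Shannon complexity, and its redundancy, are

$$\rho_n(f)=L_n(X^n)+\log f^n(X^n),\qquad r_n=\sup_{f\in\mathcal F}E_f\,\rho_n(f).\tag{3}$$

The code is *universal* if $r_n=o(n)$. The *minimax redundancy* $R_n$ is the infimum of $r_n$ over all codes. By (2) and Markov's inequality,

$$P_f(\rho_n(f)\le-y)\le e^{-y}\quad(y>0),\qquad\text{and hence}\qquad E_f\,\rho_n(f)^-\le1.\tag{4}$$

We use the following conditions.

(i). $\mathcal F$ is convex, and $0<c_1\le f\le c_2<\infty$ for all $f\in\mathcal F$.

(ii). $R_n/n\to0$ and $R_n/\log n\to\infty$.

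(iii). $\mathcal F$ is totally bounded in the supremum norm.

(iv). $\mathcal F$ is the class of all Lebesgue densities on $[0,1]$ with $c_1\le f\le c_2$ and $|f(x)-f(y)|\le c_3|x-y|$, where $0<c_1<1<c_2$ and $c_3>0$.

The class (iv) is that of [15, 23]. It has $R_n\asymp n^{1/3}$ [23] and satisfies (i)–(iii). More generally, (i)–(iii) hold for the usual Hölder balls of smoothness $s$ on $[0,1]^d$ with densities bounded away from zero, for which $R_n\asymp n^{d/(2s+d)}$ [22].

A class contained in a segment has $R_n=O(\log n)$, as one sees by mixing over a $1/n$-net. Under (i) and (ii), therefore, $\mathcal F$ contains a triangle. We fix $g\in\mathcal F$ and a linear map $x\mapsto u_x$, injective from $\mathbb R^2$ into $L^2(\lambda)$, such that $g+u_x\in\mathcal F$ for $|x|\le1$. The letter $C$ denotes constants depending only on $\mathcal F$, this choice, and the number $k$ of samples.

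**Theorem 1.** *Assume (i) and (ii).*

*(a). For each $\theta\in(0,1)$ there are $\sigma\in(0,1)$ and a sequence $p_n\to0$ with the following property. For every code and every $n$ there is $f\in\mathcal F$ such that the densities $h_x=(1-\sigma)f+\sigma(g+u_x)$ satisfy*

$$P_{h_x}\big(\rho_n(h_x)<(1-\theta)R_n\big)\le p_n\qquad\text{for all }|x|\le1.\tag{5}$$

*(b). Under (iii) there is a symmetric code $L^*$ whose excess satisfies, for all $f\in\mathcal F$,*

$$E_f|\rho_n^*(f)|\le CR_n,\qquad P_f\big(\rho^*_n(f)>R_n+R_n^{3/4}+C\big)\le CR_n^{-1/2}.\tag{6}$$

*(c). Under (iv), let $\nu_1,\dots,\nu_m$ be the counts of $X^n$ in $m=\lceil n^{2/5}\rceil$ equal subintervals, and put*

$$H_n=-\sum_{i=1}^m\nu_i\log\frac{m\nu_i}{n}+\frac{m-1}2,\qquad \Delta_n(f)=H_n+\log f^n(X^n).\tag{7}$$

*Then $E_f\,\Delta_n(f)^2\le Cn^{2/5}$ for all $f\in\mathcal F$.*

Part (a) is a version of the strong redundancy–capacity theorem of Merhav and Feder [13]. We need it to hold throughout a disc of densities whose radius does not shrink with $n$. The statistic $H_n$ uses Miller's bias correction [14]. It is not a code length, but it estimates the Shannon complexity with an error much smaller than $R_n$.

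## 3. Testing Homogeneity by Code Length

Fix $k\ge2$. Let $X_1^n,\dots,X_k^n$ be independent samples of size $n$ from $f_1,\dots,f_k\in\mathcal F$, and put $N=kn$. Let $Z^N$ be the pooled sample, listed in uniformly random order. The MDL test rejects $H_0:f_1=\cdots=f_k$ when

$$T_n=L_N(Z^N)-\sum_{i=1}^kL_n(X_i^n)>0.\tag{8}$$

The random order makes no difference to a symmetric code. In general some such convention is needed, since a code that can see the division into samples could carry out any test and adjust its length to the outcome.

We measure departure from $H_0$ by the Jensen–Shannon divergence

$$J=\frac1k\sum_{i=1}^kD(f_i\|h),\qquad h=\frac1k\sum_{i=1}^kf_i,\tag{9}$$

where $D$ is the Kullback–Leibler divergence. Under (i), $J$ has the same order as $\max_{i,j}\|f_i-f_j\|_2^2$. For $\delta>0$ and $t\ge0$ define

$$\alpha_n=\sup_{J=0}P(T_n>0),\qquad\beta_n(\delta,t)=\sup_{J\ge\delta}P(T_n\le-t),\qquad\beta_n(\delta)=\beta_n(\delta,0).$$

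The parameter $t$ allows the rejection threshold to be lowered from $0$ to $-t$.

Our main inequality assumes nothing about the code beyond (2), and nothing about its type I error.

**Theorem 2.** *Assume (i) and (ii). Let $0<\eta<1$ and $K=48/\eta$. There is $n^*$, depending only on $\mathcal F$, $k$ and $\eta$, such that the following holds for every code, all sequences $\delta_n>0$ and $t_n\ge0$, all $n\ge n^*$ and all $\ell\ge1$. Put*

$$n_j=k^jn,\qquad e_j=\beta_{n_j}(\delta_{n_j},t_{n_j}),\qquad B_j=\sum_{i<j}e_i .$$

*If $e_j\le1/(10K)$ for $0\le j<\ell$, then*

$$\exp(KB_\ell)\,\frac{r_{n_\ell}}{n_\ell}+\sum_{j=0}^{\ell-1}\exp(KB_j)\Big(\delta_{n_j}+\frac{t_{n_j}}{n_{j+1}}\Big)\ \ge\ (1-\eta)\frac{R_n}n.\tag{10}$$

For a positive sequence $\delta_n$ write

$$S_n=\sum_{j=0}^\infty\delta_{k^jn}.\tag{11}$$

**Theorem 3.** *Assume (i) and (ii).*

*(a). Suppose that a universal code has $\beta_n(\delta_n)=O(b_n)$, where $b_n$ is nonincreasing and $\sum b_n/n<\infty$. Then $\liminf nS_n/R_n\ge1$.*

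*Suppose further that $A=\limsup R_n/n^\gamma$ is positive and finite for some $\gamma\in(0,1)$.*

*(b). If a code has $r_n=O(n^{1-\tau})$ for some $\tau>0$, and $\beta_n(cn^{\gamma-1},t_n)\to0$ for some $t_n=o(n^\gamma)$, then $c\ge(1-k^{\gamma-1})A$.*

*(c). Under (iii), if $c>2A$, there is a symmetric code with $r_n=O(n^\gamma)$ and $\alpha_n+\beta_n(cn^{\gamma-1})\to0$.*

On Hölder balls, therefore, the best detection rate for codes of polynomially sublinear redundancy is exactly the estimation rate $n^{-2s/(2s+d)}$.

Part (b) applies to the equal width histogram code in equation (21) of [15], which has $r_n=O(n^{1/3}\log n)$ under (iv). It also applies to a code that minimizes total length over variable width partitions, provided the partitions are described by a prefix code and the equal partition into $m$ parts costs $O(m\log n)$. Savings of order $\log n$ from encoding parameters jointly are absorbed by $t_n$.

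Bayes factors are covered in the same way. Suppose that one prior, not depending on $n$, is used for the common density under $H_0$ and independently for each density under the alternative. If its mixture has redundancy $O(n^{1-\tau})$, part (b) holds for every cut-off of the form $\exp(-o(n^\gamma))$ or larger.

For Lipschitz densities the constants in (a) and (b) are exact.

**Theorem 4.** *Assume (iv).*

*(a). If $S_n\to0$ and $\liminf nS_n/R_n>1$, there is a symmetric code with $r_n=O(nS_n)$ and*

$$\alpha_n+\beta_n(\delta_n)=O\big(n^{-4/5}/\delta_n+n^{-1/12}\big).$$

*(b). Put $c^*=(1-k^{-2/3})\limsup R_n/n^{1/3}$. If $c>c^*$, some symmetric code has $r_n=O(n^{1/3})$ and $\alpha_n+\beta_n(cn^{-2/3})\to0$. If $0<c<c^*$, no code with $r_n=O(n^{1-\tau})$ for some $\tau>0$ has $\beta_n(cn^{-2/3})\to0$.*

Consider sequences $\delta_n$ that exceed $n^{-4/5}$ by a power of $n$ and have $S_n\to0$. Apart from the case of equality, Theorems 3(a) and 4(a) determine which of them a universal code can attain with polynomially small errors.

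They also show why the bound has to involve a sum. One may take $\delta_n=n^{-3/4}$ when $\lfloor\log_kn\rfloor$ is even, provided $\delta_n$ is a large multiple of $n^{-2/3}$ when it is odd. A code can thus be sensitive at some sample sizes if it compensates at later ones.

The last theorem shows that the condition on the errors is exact as well.

**Theorem 5.** *Assume (iv). Let $b_n\in(0,1]$ be nonincreasing, with $b_{2n}/b_n\to1$.*

*(a). If $\sum b_n/n=\infty$, then for every positive sequence $\delta_n$ with $S_n\to0$ there is a symmetric universal code with*

$$\alpha_n+\beta_n(\delta_n)=O\big(b_n+n^{-4/5}/\delta_n\big).$$

*(b). Let $2/3<a<4/5$. A universal code with $\alpha_n+\beta_n(n^{-a})=O(b_n)$ exists if and only if $\sum b_n/n=\infty$.*

In (b), errors of order $1/\log n$ are attainable, while errors of order $(\log n)^{-1-\epsilon}$ are not, for any $\epsilon>0$. By (a), a universal code can even have vanishing errors at any prescribed diverging multiple of the minimax rate $n^{-4/5}$. By Theorem 3(b), however, a code whose type II error vanishes at divergence $o(n^{-2/3})$ must have $\limsup\log r_n/\log n=1$.

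These results concern equal sample sizes. We do not evaluate $\limsup R_n/n^{1/3}$ numerically, and we make no claim that the codes constructed below can be computed efficiently.

## 4. Proofs of the theorems

For densities $p,q$ with values in $[c_1,c_2]$, Taylor's formula gives

$$D(p\|q)=\int\!\!\int_0^1\frac{(1-s)(p-q)^2}{q+s(p-q)}\,ds\,d\lambda.\tag{12}$$

Consequently

$$D(p\|q)\asymp\|p-q\|_2^2,\qquad\chi^2(p\|q)+\int p\log^2\frac pq\,d\lambda\le C\,D(p\|q).\tag{13}$$

For a finitely supported prior $\pi$ on $\mathcal F$ write

$$q_\pi=\sum_f\pi(f)f^n,\qquad i_f=\log\frac{f^n}{q_\pi},\qquad I_\pi=\sum_f\pi(f)E_f\,i_f .$$

The redundancy–capacity theorem states that $R_n=\sup_\pi I_\pi$ [10]. If $\pi$ maximizes $I_\pi$ among priors on a given finite set, then $E_f\,i_f\le I_\pi$ on that set, with equality on the support of $\pi$ [4, Theorem 4.5.1].

**Lemma 1.** *Under (i), $\sum_f\pi(f)\operatorname{Var}_f(i_f)\le CR_n$.*

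*Proof.* Deleting $X_t$ from the sample changes $i_f$ by $\log(f(X_t)/\hat f(X_t))$, where $\hat f\in\mathcal F$ is the posterior mean given the other observations. By the Efron–Stein inequality [2, Theorem 3.1], exchangeability and (13), the sum is at most $Cn\,I(f;X_n\mid X^{n-1})$.

The conditional mutual informations $I(f;X_t\mid X^{t-1})$ are nonincreasing in $t$, by exchangeability and because conditioning reduces entropy. Their sum over $t\le n$ is $I_\pi\le R_n$. ◁

**Lemma 2.** *Assume (i) and let $0<s<1$. If $\pi'$ is the image of $\pi$ under $f\mapsto f'=(1-s)f+sg$, then*

$$I_{\pi'}\ge\kappa_sI_\pi,\qquad\kappa_s=\frac{(1-s)^2}{1+sc_2/c_1}.$$

*Proof.* By (12), $D(p'\|q')\ge\kappa_sD(p\|q)$ for $p,q\in\mathcal F$. Obtain $Y_t$ from $X_t$ by replacing it, independently with probability $s$, by a draw from $g$. Put $\tilde f=E(f\mid Y^{t-1})$. Then

$$I(f;Y_t\mid Y^{t-1})=E\,D(f'\|\tilde f')\ge\kappa_sE\,D(f\|\tilde f)\ge\kappa_sI(f;X_t\mid X^{t-1}).$$

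The last step holds because $E(f\mid X^{t-1})$ minimizes the Bayes risk among all randomized estimates based on $X^{t-1}$. Now sum over $t$. ◁

*Proof of Theorem 1(a).* Choose $\sigma$ so small that $s=2\sigma/(1+\sigma)$ has $\kappa_s>1-\theta/4$. By Lemma 2 there is a finitely supported $\pi$ with $I_{\pi'}\ge(1-\theta/4)R_n$. Optimizing its weights, we may assume that $E_{f'}i_{f'}=I_{\pi'}$ on its support, where $i_{f'}$ refers to $\pi'$. Put

$$A_f=\{y\in\mathcal X^n:\ i_{f'}(y)\ge(1-\theta/2)R_n\}.$$

Lemma 1 and Chebyshev's inequality give the first of the bounds

$$\sum_f\pi(f)P_{f'}(A_f^c)\le\frac C{\theta^2R_n},\qquad\sum_f\pi(f)1_{A_f}(y)\le e^{-(1-\theta/2)R_n}.\tag{14}$$

The second holds for every $y$, since $\sum_f\pi(f)e^{i_{f'}(y)}=1$.

Let $M_x$ be the Markov kernel on $\mathcal X^n$ that independently keeps each coordinate with probability $1/(1+\sigma)$, and otherwise replaces it by a draw from $g-u_x$. It does not depend on $f$, and it sends $h_x^n$ to $(f')^n$. Let $Q=e^{-L_n}\lambda^n$. On the event $\rho_n(h_x)<(1-3\theta/4)R_n$ we have $h_x^n\le e^{(1-3\theta/4)R_n}e^{-L_n}$. Splitting according to whether the output of $M_x$ lies in $A_f$, we get

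$$P_{h_x}\big(\rho_n(h_x)<(1-3\theta/4)R_n\big)\le P_{f'}(A_f^c)+e^{(1-3\theta/4)R_n}(QM_x)(A_f).\tag{15}$$

Take an $n^{-2}$-net of the unit disc with at most $Cn^4$ points. By (14), the $\pi$-average of the maximum of (15) over the net is at most

$$C\theta^{-2}R_n^{-1}+Cn^4e^{-\theta R_n/4},$$

which tends to zero by (ii). Choose $f$ for which the maximum does not exceed this bound. Moving $x$ by at most $n^{-2}$ changes $\log h_x^n$ by at most $C/n$ everywhere. This proves (5) for large $n$, and for the remaining $n$ we take $p_n=1$. ◁

*Proof of Theorem 1(b).* Let $\mathcal F_n\subset\mathcal F$ be a finite $1/n$-net in the supremum norm. Passing to a nearest net point changes $\log f^n$ by at most $1/c_1$, so it suffices to prove (6) on $\mathcal F_n$. Let $\pi^*$ maximize $I_\pi$ on $\mathcal F_n$, and put $a=R_n+R_n^{3/4}+\log2$. For priors $\xi,\pi$ on $\mathcal F_n$ define

$$\Phi(\xi,\pi)=\sum_f\pi(f)\int(f^n-e^aq_\xi)^+\,d\lambda^n.$$

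Given $\pi$, take $\xi=(\pi+\pi^*)/2$. Then $E_f\log(f^n/q_\xi)\le R_n+\log2$ on $\mathcal F_n$. Since $\pi\le2\xi$, Lemma 1 and Chebyshev's inequality give

$$\Phi(\xi,\pi)\le\sum_f\pi(f)P_f\big(\log(f^n/q_\xi)>a\big)\le CR_n^{-1/2}.$$

The function $\Phi$ is continuous, convex in $\xi$ and linear in $\pi$. By the minimax theorem a single $\xi$ has $\Phi(\xi,\pi)\le CR_n^{-1/2}$ for all $\pi$. For this $\xi$ and all $f\in\mathcal F_n$,

$$P_f(f^n>2e^aq_\xi)\le2\int(f^n-e^aq_\xi)^+\,d\lambda^n\le CR_n^{-1/2}.$$

Take $L_n^*=-\log((q_\xi+q_{\pi^*})/2)$. Its first component gives the tail bound. Its second component, together with (4), gives the bound on $E_f|\rho_n^*(f)|$. ◁

*Proof of Theorem 1(c).* Let $\pi_i$ be the probability of the $i$th subinterval, and let $\bar f$ equal $m\pi_i$ there. With $\phi(z)=z\log z-z+1$,

$$\Delta_n(f)=\sum_{t=1}^n\log\frac{f(X_t)}{\bar f(X_t)}-\Big[\sum_{i=1}^mn\pi_i\,\phi\Big(\frac{\nu_i}{n\pi_i}\Big)-\frac{m-1}2\Big].$$

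Since $\|f-\bar f\|_\infty\le c_3/m$, the first sum has mean and variance at most $Cn/m^2\le Cn^{1/5}$, by (13).

For $z\ge0$ we have $|\phi(z)-(z-1)^2/2|\le C|z-1|^3$. The quadratic term contributes half of Pearson's statistic. That statistic has mean $m-1$ and variance

$$2(m-1)+\frac1n\Big(\sum_i\pi_i^{-1}-m^2-2m+2\Big)\le Cm.$$

Finally, $E(\nu_i-n\pi_i)^6\le C(n\pi_i)^3$ because $n\pi_i\ge c_1$. The cubic remainder therefore has $L^2$ norm at most $C\sum_i(n\pi_i)^{-1/2}\le Cn^{1/10}$. ◁

We turn to the test. Let $\rho^{(i)}$ be the excess of the $i$th sample relative to $f_i$, and let $\rho^{(0)}=L_N(Z^N)+\log h^N(Z^N)$. Then

$$T_n=\Lambda+\rho^{(0)}-\sum_{i=1}^k\rho^{(i)},\qquad\Lambda=\sum_{i=1}^k\log\frac{f_i^n(X_i^n)}{h^n(X_i^n)},\tag{16}$$

and by (13)

$$E\Lambda=NJ,\qquad\operatorname{Var}\Lambda\le CNJ.\tag{17}$$

The pooled sample is not a simple random sample from $h$. The next lemma controls the difference.

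**Lemma 3.** *Under (i), the law of $Z^N$ is within total variation distance $CJ$ of $h^N$. Moreover, $E|\psi(Z^N)|\le C(E_h\psi^2)^{1/2}$ for every measurable $\psi$.*

*Proof.* We use Theorem 1.2 of Han and Niles-Weed [7]. Suppose that independent observations, whose laws have pairwise $\chi^2$ divergences at most $d$, are randomly permuted. The theorem bounds the $\chi^2$ divergence of their joint law from the product of their average law by

$$\min\Big\{10\sum_{l\ge2}d^{\,l},\ (1+d)^{1+d}-1\Big\}.$$

Here $d\le CJ$ by (13), and $J\le\log k$. The divergence is thus at most $CJ^2$. Both claims follow from the Cauchy–Schwarz inequality. ◁

We shall apply (16) at every node of a tree. A union bound over the nodes would be useless, because their number grows exponentially with the depth. The following lemma uses the independence of the $k$ samples to charge the error probability only once for each level.

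**Lemma 4.** *Let $0<\theta<1$, $\mu>0$, $0\le v_0\le\theta/10$, $d_j\ge0$ and $0\le\varepsilon_j\le\theta/60$. Let $\mathcal U_0,\dots,\mathcal U_\ell$ be sets of laws on $[0,\infty)$ with the following properties.*

*(1). Each law in $\mathcal U_0$ stochastically dominates a law with mean $\mu$ and variance at most $v_0\mu^2$.*

*(2). Each law in $\mathcal U_{j+1}$ is that of a variable $V$ satisfying $P(V<\bar U-d_j)\le\varepsilon_j$, where $\bar U$ is the average of some independent variables $U_1,\dots,U_k$ with laws in $\mathcal U_j$.*

*Put $\omega_j=\exp\{(6v_0+12\sum_{i<j}\varepsilon_i)/\theta\}$. Then the mean $M$ of any law in $\mathcal U_\ell$ satisfies*

$$\omega_\ell M+\sum_{j<\ell}\omega_jd_j\ge(1-\theta)\mu.$$

*Proof.* We may assume that $\sum_{j<\ell}\omega_jd_j<(1-\theta)\mu$. Define

$$v_{j+1}=\tfrac34v_j+\tfrac32\varepsilon_j,\qquad a_j=\mu\exp\Big(-\frac2\theta\sum_{i=1}^jv_i\Big),\qquad\mu_j=a_j\Big(1-\sum_{i<j}\frac{d_i}{a_i}\Big).$$

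Then $v_j\le\theta/10$, so $a_j^2\le e^{2/5}a_{j+1}^2\le\frac32a_{j+1}^2$. Summing the recursion gives $\sum_{i=1}^jv_i\le3v_0+6\sum_{i<j}\varepsilon_i$, so $a_j\ge\mu/\omega_j$. Hence $z_j=\mu_j-d_j$ lies in $[\theta a_j,a_j]$ for $j<\ell$.

We claim that each law in $\mathcal U_j$ dominates a law with mean $\mu_j$ and variance at most $v_ja_j^2$. For $j=0$ this is (1). Assume it for $j$, and take $V,U_1,\dots,U_k$ as in (2). By quantile coupling on an enlarged space, there are independent $W_i\le U_i$ with mean $\mu_j$ and variance at most $v_ja_j^2$. Put

$$W=(\bar W-d_j)\,1\{V\ge\bar U-d_j\}.$$

Then $W\le V$, because $V\ge0$. Since $k\ge2$,

$$\operatorname{Var}W\le E(W-z_j)^2\le(v_j/2+\varepsilon_j)a_j^2\le v_{j+1}a_{j+1}^2.$$

By the Cauchy–Schwarz inequality,

$$EW\ge z_j-\varepsilon_jz_j-a_j\sqrt{\varepsilon_jv_j/2}\ \ge z_j-a_jv_{j+1}\ \ge z_j\Big(1-\frac{v_{j+1}}\theta\Big)\ \ge z_je^{-2v_{j+1}/\theta}=\mu_{j+1}.$$

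Subtracting a nonnegative constant from $W$ completes the induction.

Thus $M\ge\mu_\ell$, and $\omega_\ell M\ge\mu\mu_\ell/a_\ell\ge\mu-\sum_{j<\ell}\omega_jd_j$. ◁

*Proof of Theorem 2.* Put $\theta=\eta/4$, so that $K=12/\theta$. We may assume that

$$\sum_{j<\ell}\delta_{n_j}\le R_n/n,\tag{18}$$

since otherwise (10) is immediate. All $o(1)$ terms below are uniform in the code, the two sequences and $\ell$.

Take the densities $h_x$ of Theorem 1(a) at sample size $n$. For a unit vector $v$ and $s\ge0$ with $|x\pm sv|\le1$, consider the $k$ densities

$$h_{x+sv},\quad h_{x-sv},\quad\text{and }k-2\text{ copies of }h_x.\tag{19}$$

Their average is $h_x$. Their divergence $J$ is continuous in $s$ and vanishes at $s=0$. By (13) it is at least $s^2/G$, where $G$ depends only on $\mathcal F$, $k$ and $\theta$. Define the discs

$$\Omega_j=\Big\{x:\ |x|^2\le G\sum_{i=j}^{\ell-1}\delta_{n_i}\Big\},\qquad0\le j\le\ell.$$

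By (18) and (ii), they lie in the unit disc when $n$ is large.

Given $x\in\Omega_{j+1}$, take $v$ perpendicular to $x$, so that $|x\pm sv|^2=|x|^2+s^2$. Some $s$ with $s^2\le G\delta_{n_j}$ then gives $J=\delta_{n_j}$, and all the points in (19) belong to $\Omega_j$. The perpendicular step is Besicovitch's device from the lion and man problem [12]. It keeps the tree inside $\mathcal F$ even when $\sum_j\delta_{n_j}^{1/2}$ is large.

Put $y_j=(3/2)^j\log n$. Let $\mathcal U_j$ consist of the laws of

$$\frac{(\rho_{n_j}(h_x)+y_j)^+}{n_j}\quad\text{under }P_{h_x},\qquad x\in\Omega_j.$$

By (5), condition (1) of Lemma 4 holds with a two-point law, for

$$\mu=(1-p_n)(1-\theta)R_n/n,\qquad v_0=p_n/(1-p_n).$$

To check condition (2), fix $x\in\Omega_{j+1}$ and draw independent samples of size $n_j$ from the densities (19) just chosen. By Lemma 3 we can couple $\rho^{(0)}$ with a variable $\rho'$ that has the law of $\rho_{n_{j+1}}(h_x)$ under $P_{h_x}$, in such a way that $P(\rho'\ne\rho^{(0)})\le C\delta_{n_j}$. Consider the events

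$$\rho'=\rho^{(0)},\qquad T_{n_j}>-t_{n_j},\qquad\min_{1\le i\le k}\rho^{(i)}\ge-y_j,\qquad\Lambda\le(1+\theta)n_{j+1}\delta_{n_j}+y_{j+1}.$$

The second fails with probability at most $e_j$. The third fails with probability at most $k\exp(-y_j)$, by (4). The fourth fails with probability at most $C/(\theta y_{j+1})$, by (17) and the inequality $z/(\theta z+y)^2\le1/(4\theta y)$. So all four hold outside an event of probability at most

$$\varepsilon_j=e_j+C\delta_{n_j}+C/(\theta y_j).$$

Put $V=(\rho'+y_{j+1})^+/n_{j+1}$ and $U_i=(\rho^{(i)}+y_j)^+/n_j$. When the four events hold, (16) gives $V\ge\bar U-d_j$, where

$$d_j=(1+\theta)\delta_{n_j}+\frac{t_{n_j}}{n_{j+1}}+\frac{y_j}{n_j}.$$

By (18), $\sum_j(\varepsilon_j-e_j)=o(1)$. Since $e_j\le\theta/120$, Lemma 4 applies for large $n$, and $\omega_j\le(1+o(1))\exp(KB_j)$. By (4), the law in $\mathcal U_\ell$ has mean at most $(r_{n_\ell}+y_\ell+1)/n_\ell$. Also $KB_j\le j/10$ and $n_j\ge2^jn$, so

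$$\sum_{j\le\ell}\exp(KB_j)\frac{y_j+1}{n_j}\le C\,\frac{\log n}n=o(R_n/n).$$

Lemma 4 now shows that the left side of (10) is at least

$$\Big(\frac{(1-\theta)^2}{1+\theta}-o(1)\Big)\frac{R_n}n.$$

As $(1-\theta)^2/(1+\theta)\ge1-3\theta>1-\eta$, the theorem follows. ◁

*Proof of Theorem 3.* (a). Monotonicity gives $b_m\le2\sum_{m/2<i\le m}b_i/i$. Hence

$$\sum_{j\ge0}b_{k^jn}\le2\sum_{i>n/2}b_i/i\to0.$$

In (10), with all $t_{n_j}=0$, the exponential factors are therefore $1+o(1)$ uniformly in $j$. Let $\ell\to\infty$ and use universality. Then let $n\to\infty$ and $\eta\to0$.

(b). Fix $\eta$, and fix $\zeta>0$ with $e^\zeta<\min(k^\tau,k^{1-\gamma})$. For large $n$, Theorem 2 applies and $KB_j\le\zeta j$ for all $j$. The first term of (10) then vanishes as $\ell\to\infty$, leaving

$$\frac{(c+o(1))\,n^{\gamma-1}}{1-e^\zeta k^{\gamma-1}}\ge(1-\eta)\frac{R_n}n.$$

Divide by $n^{\gamma-1}$, take the upper limit, and let $\zeta,\eta\to0$.

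(c). Take $L_n=L_n^*+kAn^\gamma/(k-k^\gamma)$. The added term subtracts $kAn^\gamma$ from the statistic of $L^*$. By (4), (6) and Lemma 3, the following holds with probability tending to 1, uniformly in $f_1,\dots,f_k$. The excess of $L^*$ lies in $[-\log n,(A+o(1))n^\gamma]$ for each separate sample, and in $[-\log n,(A+o(1))N^\gamma]$ for the pooled sample. On this event (16) gives

$$\Lambda-(2kA+o(1))n^\gamma\le T_n\le\Lambda-\big((k-k^\gamma)A-o(1)\big)n^\gamma.$$

Under $H_0$ we have $\Lambda=0$. If $J\ge cn^{\gamma-1}$, then $\Lambda\ge(kc-o(1))n^\gamma$ with probability tending to 1, by (17). ◁

*Proof of Theorem 4.* (a). Choose $\kappa\in(0,1)$ with $\liminf\kappa nS_n/R_n>1$, and define

$$L_n=\max\{L_n^*,\ H_n+\kappa nS_n\}.$$

This is a code because $L_n\ge L_n^*$. By Theorem 1(b) and (c), its redundancy is $O(nS_n)$.

The second entry gives the maximum unless $\rho_n^*(f)>\Delta_n(f)+\kappa nS_n$. Since $R_n\asymp n^{1/3}$, Theorem 1 bounds the probability of this exception by $O(n^{-1/6})$ for a simple random sample. Lemma 3 gives $O(n^{-1/12})$ for the pooled sample. Outside these events, the identity $S_n-S_{kn}=\delta_n$ yields

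$$T_n=\Lambda-\kappa N\delta_n+\Delta^{(0)}-\sum_{i=1}^k\Delta^{(i)}.\tag{20}$$

Here $\Delta^{(0)}$ is $\Delta_N(h)$ evaluated at $Z^N$, and $\Delta^{(i)}$ is $\Delta_n(f_i)$ evaluated at $X_i^n$. By Theorem 1(c) and Lemma 3, $\sum_{i=0}^kE|\Delta^{(i)}|\le Cn^{1/5}$.

Under $H_0$ we have $\Lambda=0$. If $J\ge\delta_n$, then by (17) $\Lambda\ge(1+\kappa)N\delta_n/2$ outside an event of probability $O(1/(n\delta_n))$. In either case a wrong decision then requires $\sum_i|\Delta^{(i)}|$ to be at least a fixed positive multiple of $n\delta_n$. By Markov's inequality this has probability $O(n^{-4/5}/\delta_n)$.

(b). For $\delta_n=cn^{-2/3}$ we have $S_n=cn^{-2/3}/(1-k^{-2/3})$. Apply (a) when $c>c^*$, and Theorem 3(b) when $c<c^*$. ◁

For Theorem 5 we use the fact that a term $\sum_tw(X_t)$ in the code length cancels from $T_n$. We need such a term to be large with high probability and yet $o(n)$. The idea comes from Feller's fair game in which a loss is nearly certain [3]. Here the same function $w$ must work for every $f\in\mathcal F$.

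**Lemma 5.** *Assume (iv). Let $b_n$ be as in Theorem 5, with $\sum b_n/n=\infty$. There are a measurable $w:[0,1]\to\mathbb R$ and positive numbers $\zeta_n\to0$ such that, uniformly in $f\in\mathcal F$,*

$$P_f\Big(\sqrt n\le\sum_{t=1}^nw(X_t)\le n\zeta_n\Big)\ge1-O(b_n).$$

*Proof.* Put $\varepsilon_j=b_{2^j}$ and $\gamma_j=\varepsilon_j^22^j$. Then $\sum\varepsilon_j=\infty$ and $\gamma_{j+1}/\gamma_j\to2$. Choose $j_0\ge1$ such that $\gamma_j\ge1$ and $\gamma_{j+1}\ge\frac32\gamma_j$ for all $j\ge j_0$. Then $\sum_{j_0\le i<j}\gamma_i\le2\gamma_j$.

We construct integers $j_0<j_1<\cdots$ with $j_s\ge10s$, and step functions $w_j$, such that for $j_s\le j<j_{s+1}$ and all $f\in\mathcal F$,

$$\lambda(w_{j+1}\ne w_j)\le2^{-j},\qquad\int w_j^2\,d\lambda\le4^{-s}\gamma_j,\qquad\tfrac18\le2^sE_fw_j\le2.\tag{21}$$

Start with $w_{j_0}=1$. Suppose that $W=w_{j_s}$ has been constructed and satisfies

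$$\int W^2d\lambda\le4^{-s}\gamma_{j_s},\qquad\sup_f|2^sE_fW-1|\le\tfrac12-2^{-s-1}.\tag{22}$$

This is true for $s=0$. Choose $j'\ge\max(j_s,10(s+1))$ large and $\kappa>0$ small, so that

$$\|W\|_\infty^2(1+2\kappa^2\gamma_j)\le4^{-s-1}\gamma_j\qquad\text{for all }j\ge j'.\tag{23}$$

Since $\sum\varepsilon_i=\infty$, there are $j_{s+1}>j'$ and numbers $\tau_i\in[0,\kappa\varepsilon_i]$, $j'\le i<j_{s+1}$, whose sum is $1/2$. For $j_s\le j\le j_{s+1}$ define

$$Y_j=\sum_{j'\le i<j}\tau_i2^i\,1_{[2^{-i},2^{1-i})},\qquad w_j(x)=W(x)\big(1-Y_j(px\bmod1)\big),$$

where $p$ is a large integer.

The map $x\mapsto px\bmod1$ preserves $\lambda$, which gives the first bound in (21). For $j\le j'$ the second bound follows from (22), since $w_j=W$. For $j\ge j'$ we have $\int(1-Y_j)^2d\lambda\le1+2\kappa^2\gamma_j$, so (23) gives $\int w_j^2d\lambda\le4^{-s-1}\gamma_j$.

The functions $fW$ have uniformly bounded variation. Comparing them with their averages on intervals of length $1/p$ shows that, uniformly in $f$,

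$$E_fw_j\to\Big(1-\int Y_j\,d\lambda\Big)E_fW\qquad\text{as }p\to\infty.$$

Choose $p$ so that the error is at most $2^{-2s-3}$ for each of the finitely many $j$ concerned. The factor $1-\int Y_jd\lambda$ lies in $[1/2,1]$ and equals $1/2$ at $j=j_{s+1}$. This gives the third bound in (21), and also (22) for $s+1$. The construction is complete.

By (21) and the Borel–Cantelli lemma, $w_j(x)$ is eventually constant for almost every $x$. Let $w$ be the limit, set to zero elsewhere. Then $\lambda(w\ne w_j)\le2^{1-j}$.

For large $n$, let $j$ be the least index $j\ge j_0$ with $\varepsilon_j2^j\ge n$, and let $j_s\le j<j_{s+1}$. Then $\varepsilon_j\le b_n$ and $2^{j/2}\le\varepsilon_j2^j<2n$, so $2^s\le2^{j/10}\le(2n)^{1/5}$. The probability that $w$ and $w_j$ differ somewhere on the sample is at most $2c_2n2^{-j}\le2c_2\varepsilon_j$. By Chebyshev's inequality,

$$P_f\Big(\Big|\sum_tw_j(X_t)-nE_fw_j\Big|>\frac{n2^{-s}}{16}\Big)\le\frac{256c_2\gamma_j}n\le512c_2\varepsilon_j.$$

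Outside these events, $n2^{-s}/16\le\sum_tw(X_t)\le3n2^{-s}$. The lower bound exceeds $\sqrt n$ for large $n$, and $\zeta_n=3\cdot2^{-s}$ tends to zero. ◁

*Proof of Theorem 5.* (a). Take $w$ and $\zeta_n$ from Lemma 5, and put $\zeta_n'=\sup_{m\ge n/k}\zeta_m$. Define

$$\tilde L_n=H_n+\tfrac12nS_n+\sum_{t=1}^nw(X_t),$$

$$L_n=\begin{cases}\tilde L_n&\text{if }0\le\tilde L_n-L_n^*\le nS_n+n\zeta_n'+\sqrt n,\\ L_n^*&\text{otherwise.}\end{cases}$$

Since $L_n^*\le L_n\le L_n^*+o(n)$ everywhere, this is a symmetric universal code.

The first case occurs whenever

$$|\Delta_n(f)-\rho_n^*(f)|\le\sqrt n\qquad\text{and}\qquad\sqrt n\le\sum_tw(X_t)\le n\zeta_n'.\tag{24}$$

By Theorem 1 and Markov's inequality, the first condition fails with probability $O(n^{-1/6})$ for a separate sample. By Lemma 3 it fails with probability $O(n^{-1/12})$ for the pooled sample.

With probability $1-O(b_n)$, the event of Lemma 5 holds for all $k$ samples. The pooled sum then lies between $k\sqrt n\ge\sqrt N$ and $N\zeta_n\le N\zeta_N'$. So the second condition in (24) holds for the pooled sample as well.

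The assumptions on $b_n$ imply $n^{-1/12}=O(b_n)$. Hence, with probability $1-O(b_n)$, all $k+1$ code lengths are given by $\tilde L$. The sums of $w$ then cancel, and (20) holds with $\kappa=1/2$. The argument following (20) gives the stated error bound.

(b). If $\sum b_n/n=\infty$, apply (a) with $\delta_n=n^{-a}$, noting that $n^{a-4/5}=O(b_n)$. If the series converges, Theorem 3(a) excludes such a code, because $nS_n/R_n\asymp n^{2/3-a}\to0$. ◁
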